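# Worst-Case Limits of Point-Based Upper Bounds for Occupancy-State MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A decentralized partially observable Markov decision process (Dec-POMDP) can be solved as a continuous-state MDP over occupancy states. Solvers such as FB-HSVI prove optimality by storing upper bounds at some occupancy states and interpolating to the others, using convexity and relabelings of the agents' histories. We determine how much this can save in the worst case. Our bounds cover every interpolation rule that is valid for all team decision problems with the same states and payoff range. Stored points may be unreachable and of any dimension, and Bellman backups are exact and free.

We give a fixed two-agent problem with three actions and four observations per agent. For small fixed $\epsilon>0$ and large horizon $T$, the least number of points certifying its value within $\epsilon$ is $3^{(1-\Theta(\epsilon\log(1/\epsilon)))n}$, where $n=2\cdot4^{T-2}$. Hence FB-HSVI needs doubly exponentially many trials, and the singly exponential bound stated for it is false. For each $\delta\in(0,1/2)$ we also give a fixed problem, with rewards in $\{0,1\}$, on which $2^{\mathrm{poly}(T)}$ points leave an error of at least $(1-2\delta)T-O(\log T)$. The bounds are unconditional. They concern the cost of certifying a value by interpolation, since good policies for both problems are easy to find.

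## 1. Introduction

Teams of robots, sensors and network nodes often pursue a shared goal while each member sees only part of the system. With a single decision maker, such tasks are modeled by partially observable Markov decision processes (POMDPs). Their solvers owe much of their success to *generalization*: a value computed at one belief bounds the values at many others (Hauskrecht, 2000; Smith & Simmons, 2004). For a fixed state space, polynomially many stored beliefs suffice for any fixed accuracy, although exponentially many may be reachable (Lovejoy, 1991; Hsu, Lee, & Rong, 2007).

The Dec-POMDP is the corresponding model for teams (Bernstein, Givan, Immerman, & Zilberstein, 2002). Dibangoye, Amato, Buffet, and Charpillet (2016) brought generalization to it by recasting it as a deterministic MDP over *occupancy states*, with a piecewise-linear and convex value function. Their feature-based heuristic search value iteration algorithm (FB-HSVI) combines sawtooth interpolation with a *change of feature set*, which transfers a bound between occupancy states by relabeling each agent's histories. The search tree is doubly exponential in the horizon, but the proof of their Theorem 9 states a singly exponential bound on the number of trials.

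There are several natural ways to improve this method. One could replace the sawtooth by the full convex hull, add Lipschitz cones (Fehr, Buffet, Thomas, & Dibangoye, 2018), or search over all relabelings. One could even design artificial occupancy states, each of which can be relabeled into many reachable ones.

This article shows that all these improvements together save very little in the worst case. We treat them at once through the strongest interpolation rule that is valid for all team decision problems with given states and payoff range. Rules that exploit the particular reward table or dynamics lie outside this class.

On a small fixed problem, we find the number of points this rule needs for small errors, including the leading constant in the exponent (Theorems 1 and 2). With enough observations and a small enough fixed error, this number exceeds any prescribed power below 1 of the number of last-step nodes in the search tree (Corollary 2). On a second problem, $N$ points can account for only about $\log\log N$ steps of the horizon, up to an arbitrarily small fraction of the rest (Theorem 3). A related bound holds for randomized algorithms that query approximate values of an unknown continuation (Theorem 4).

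The main difficulty is that a stored point may have arbitrarily many labels, so counting its relabelings gives nothing. Instead, we make the agents' histories the two ends of a random edge in an expander. We then show that a point which can imitate two sufficiently different reachable occupancy states must reveal the hidden state in part. Its value is then too high to be a useful bound.

## 2. Background

This section fixes the model, introduces our running example, and reviews earlier results.

### 2.1 Problem Definition and Notations

**Definition 1.** *A two-agent **Dec-POMDP** consists of finite sets of states $S$, actions $A^i$ and observations $Z^i$ for $i\in\{1,2\}$, an initial distribution, rewards $r^a(s)\in[0,1]$, and probabilities $p^{a,z}(s,s')$ of moving to $s'$ with joint observation $z$ after joint action $a$ in $s$.*

Each agent acts on its own past observations. The team maximizes its expected total reward over steps $0,\dots,T-1$. We call a problem *fixed* to stress that it does not depend on $T$.

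**Example 1 (Dial problem: description).** Fix a base $m\ge2$ and put $q=m^2$. Consider three affine bijections of $\mathbb Z^2$:
$$\gamma_0(x)=x,\qquad \gamma_1(x)=(x_1+x_2,\;x_2+1),\qquad \gamma_2(x)=(x_1,\;x_1+x_2).$$
Let $\Gamma_c$ be the linear part of $\gamma_c$.

A state consists of a *color* $c\in\mathbb Z_3$, a *carry* $\kappa\in\mathbb Z^2$ and two *dials* $u^1,u^2\in\mathbb Z_3$. The color is uniformly random and never changes. Initially $\kappa=\gamma_c(0)$ and $u^1=u^2=c$. Actions lie in $\mathbb Z_3$, and observations are the $q$ digit pairs in $\{0,\dots,m-1\}^2$. A step has two parts.

1. Each agent turns its dial, $u^i\leftarrow u^i+a^i$. The reward is half the number of dials now at $0$.
2. Agent 1 observes a fresh uniform digit pair $z^1$. Agent 2's digit pair $z^2$ and the new carry $\kappa'$ are determined by $\Gamma_cz^1+\kappa=z^2+m\kappa'$.

The three colors need at most 1, 4 and 2 carries, so 63 states suffice.

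**Remark 1.** Dibangoye et al. (2016) let observations depend only on the joint action and the new state. To match that format, append the last joint observation to the state. No proof below changes.

### 2.2 Occupancy States

**Definition 2.** *An **occupancy state** is a distribution $\xi$ on $S\times\Theta^1\times\Theta^2$, where the **label sets** $\Theta^i$ are arbitrary finite sets.*

Labels may be histories, clusters of histories, or artificial symbols. A joint decision rule $d$ is a pair of maps $\Theta^i\to A^i$. It gives an expected reward $\boldsymbol R(\xi,d)$ and a next occupancy state $\boldsymbol P(\xi,d)$, with labels $(\theta^i,z^i)$. The Bellman operator is
$$(\mathcal BW)(\xi)=\max_d\;\boldsymbol R(\xi,d)+W(\boldsymbol P(\xi,d)).$$
The optimal value functions are $V_t^*=\mathcal B^{T-t}0$. The initial occupancy state $\xi_0$ has one label per agent.

**Example 2 (Dial problem: occupancy states).** Let $X_t=(\mathbb Z/m^t\mathbb Z)^2$, so that $|X_t|=q^t$. Read the agents' first $t$ observations, least significant digit first, as $x,y\in X_t$. The carry equations telescope to $y=\gamma_c(x)$. Since $\gamma_c$ permutes $X_t$, each of $x$ and $y$ is separately uniform and independent of $c$.

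Each dial equals $c$ plus a function of its agent's observations. Every policy therefore earns $1/3$ per step, and $V_0^*(\xi_0)=T/3$.

For $t\ge1$, an **offset** is a pair $f=(f^1,f^2)$ of maps $X_{t-1}\to\mathbb Z_3$. It is a ternary word of length
$$n_t=2q^{t-1}.$$
We apply $f^i$ to elements of $X_t$ by first reducing them modulo $m^{t-1}$. Let $\xi_t^f$ be the occupancy state with labels $x,y$ as above and dials
$$u^1=c+f^1(x),\qquad u^2=c+f^2(y).$$
Up to renaming labels, these are exactly the occupancy states reachable at step $t$. To reach $\xi_t^f$, the agents turn by $f$ at step $t-1$ and by $0$ earlier.

### 2.3 Earlier Results and Their Limits

Oliehoek (2013) obtained a closely related plan-time statistic, and Oliehoek, Spaan, Amato, and Whiteson (2013) developed lossless clustering of histories. Later work made backups cheaper by treating one agent at a time (Peralez, Delage, Castellini, Cunha, & Dibangoye, 2024). Other work built stronger heuristics by revealing information to the agents (Koops, Jansen, Junges, & Simão, 2023; Koops, Junges, & Jansen, 2024).

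Exact and approximate planning are NEXP-hard (Bernstein et al., 2002; Rabinovich, Goldman, & Rosenschein, 2003). This does not bound the number of trials from below, because a single backup already optimizes over doubly exponentially many decision rules. We know of no published lower bound on the number of points when relabelings are allowed.

The closest results concern information structures in games. Lehrer, Rosenberg, and Shmaya (2010) characterize, through garblings of the signals, when one structure is better than another in every common-interest game. Our class of interpolation rules takes this viewpoint. Gensbittel, Pęski, and Renault (2022) construct infinitely many structures that are pairwise far apart in a distance defined by zero-sum games. Separation alone is not enough here, since one stored point might dominate many distant ones. We also need a fixed finite model that generates doubly exponentially many such structures.

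Several of our tools are borrowed. The expansion estimate is the argument of Margulis (1973; see also Gabber & Galil, 1981), in the quantitative form due to Burger (1991) and Shalom (1999). Hiding a high value among the unexamined points is the resisting-oracle method of Nemirovsky and Yudin (1983). Comparing two systems through their common extensions goes back to Furstenberg (1967). The packing and covering estimates for codes are standard.

## 3. Upper Bounds as Certificates

Section 3.1 identifies the class of functions whose properties justify interpolation. Section 3.2 defines the strongest rule for this class and relates it to FB-HSVI. Section 3.3 shows that the rule is efficient for one agent.

### 3.1 Team Values

**Definition 3.** *A **team value of range $h$** is a function*
$$W(\xi)=\max_{\alpha^1,\alpha^2}\;\mathbb E_\xi\,w\big(s,\alpha^1(\theta^1),\alpha^2(\theta^2)\big),$$
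*where $O^1,O^2$ are finite sets of options, $w:S\times O^1\times O^2\to[0,h]$ is a payoff, and the strategies $\alpha^i$ range over maps $\Theta^i\to O^i$. We write $\mathcal W_h$ for the set of these functions.*

A **relabeling** $F$ applies a map to each agent's label and leaves the state unchanged. Two labels of an agent are **locally equivalent** if they induce the same conditional distribution of the state and the other agent's label. The next lemma restates facts from Dibangoye et al. (2016) and Oliehoek et al. (2013) in this language.

**Lemma 1.** *Let $W\in\mathcal W_h$.*

(a) *On fixed label sets, $W$ is convex and $h$-Lipschitz in total variation.*

(b) *$W(F\xi)\le W(\xi)$ for every relabeling $F$. Equality holds if the positive-probability labels that $F$ merges are locally equivalent.*

(c) *$\mathcal BW\in\mathcal W_{h+1}$. In particular, $V_t^*\in\mathcal W_{T-t}$.*

*Proof.* (a) $W$ is a maximum of expectations of functions with values in $[0,h]$.

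(b) Strategies for $F\xi$ can be composed with $F$. For equality, start from optimal strategies for $\xi$. Replace agent 1's strategy by a best response that is constant on locally equivalent labels, and then do the same for agent 2.

(c) Let an option be an action $a^i$ together with a map $o^i:Z^i\to O^i$. Use the payoff $r^a(s)+\sum_{z,s'}p^{a,z}(s,s')\,w(s',o^1(z^1),o^2(z^2))$. □

### 3.2 Envelopes and Certificates

A **point** is a pair $(\xi,v)$ with $v\ge0$. A function $W$ is **consistent** with a set of points if $W(\xi)\le v$ for each of them.

**Definition 4.** *Given finite sets of points $\Psi_0,\dots,\Psi_{T-1}$, their **envelopes** are*
$$U_t(\xi)=\sup\{W(\xi):W\in\mathcal W_{T-t}\text{ is consistent with }\Psi_t\},\qquad U_T=0.$$
*The sets form a **certificate** if*
$$v\ge(\mathcal BU_{t+1})(\xi)\quad\text{for every }t\text{ and every }(\xi,v)\in\Psi_t.\tag{1}$$
*Its **error** is $U_0(\xi_0)-V_0^*(\xi_0)$. An **$\epsilon$-certificate** is one with error at most $\epsilon$.*

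Any interpolation rule that is valid for all team values of range $T-t$ returns at least $U_t$. By Lemma 1, this includes every combination of convex hulls, Lipschitz cones with constant $T-t$, relabelings and lossless clustering. Nothing restricts how the points are chosen.

**Lemma 2.** *Suppose the underlying MDP has value $T-t$ in every state at step $t$, as in both problems of this article. If FB-HSVI, or its uncompressed version OHSVI, stops after $N$ trials with gap at most $\epsilon$, then there is an $\epsilon$-certificate with $|\Psi_t|\le N$ for all $t$.*

*Proof.* Let $\Psi_t$ contain every point that a trial ever added at step $t$. Each trial adds at most one. Put $h=T-t$.

The algorithm's bound at $\xi$ is the minimum of $h$ and of terms $\lambda v+(1-\lambda)h$ (Dibangoye et al., 2016, Equations 38–39). Here $(\xi',v)$ is a stored point, and $\lambda$ is the largest number with $\lambda F\xi'\le\xi$ coordinatewise. The change of feature set $F$ sends each label to a cluster, so it is a relabeling. For OHSVI it is the identity.

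By Lemma 1, every consistent $W\in\mathcal W_h$ satisfies
$$W(\xi)\le\lambda W(F\xi')+(1-\lambda)h\le\lambda v+(1-\lambda)h.$$
So the algorithm's bound is at all times at least $U_t$.

Both compression methods of FB-HSVI merge positive-probability labels only when they are locally equivalent, which preserves $U_{t+1}$. Hence every backup satisfies (1). At termination the upper bound is within $\epsilon$ of a lower bound on $V_0^*(\xi_0)$. □

All our lower bounds for certificates use the following observation.

**Lemma 3.** *In any certificate, $V_t^*$ is consistent with $\Psi_t$. If $W\in\mathcal W_{T-t}$ is consistent with $\Psi_t$, then $U_0(\xi_0)\ge(\mathcal B^tW)(\xi_0)$.*

*Proof.* A consistent $W$ satisfies $W\le U_t$, and so $\mathcal BW\le\mathcal BU_t$. By (1) and Lemma 1(c), $\mathcal BW$ is a team value consistent with $\Psi_{t-1}$. Iterating proves the second claim. Starting from $W=0$ at step $T$ proves the first. □

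### 3.3 One Agent versus Two

With one agent, the classical grid argument (Lovejoy, 1991) gives small certificates. In that case $W(\xi)=\sum_\theta\Pr(\theta)W(b_\theta)$, where $b_\theta$ is the belief at label $\theta$.

Take a grid within total variation $\epsilon/(2T^2)$ of every belief. Store each grid belief $b$ at step $t$ with value $V_t^*(b)+(T-1-t)\epsilon/T$. Lemma 1(a) gives $U_t\le V_t^*+(T-t)\epsilon/T$, which implies (1). For fixed $S$, this is an $\epsilon$-certificate of size polynomial in $T/\epsilon$. The lower bounds below are therefore caused by decentralization.

## 4. Certificates with Small Error

This section treats the dial problem. Section 4.1 attaches a team value to each reachable occupancy state. Section 4.2 shows that a point can rule out only one member of a well-separated family of these values. Section 4.3 counts the points, and Section 4.4 draws the consequences. Throughout, $1\le t\le T-1$ and $h=T-t$.

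### 4.1 Tests and Guesses

**Definition 5.** *In the **test** for an offset $f$, agent 1 reports $x\in X_t$ and agent 2 reports $y\in X_t$. They **pass** if*
$$y=\gamma_c(x),\qquad u^1=c+f^1(x),\qquad u^2=c+f^2(y).$$
*Let $W_f(\xi)$ be the largest probability of passing when each report is a function of its agent's label.*

Thus $W_f\in\mathcal W_1$ and $W_f(\xi_t^f)=1$.

Let $G(\xi)$ be the average, over the two agents, of the largest probability of guessing one's own dial from one's own label. An agent can turn by the negative of its guess and never turn again. Hence, for every $\xi$,
$$G(\xi)\ge\tfrac13,\qquad V_t^*(\xi)\ge h\,G(\xi).\tag{2}$$

**Definition 6.** *The **distance** between offsets $f$ and $g$ is*
$$\operatorname{dist}(f,g)=\min_{e\in X_{t-1}}\frac{|\{(i,x)\in\{1,2\}\times X_{t-1}:f^i(x)\ne g^i(x+e)\}|}{n_t}.$$

### 4.2 Passing Two Tests Reveals the Color

An agent that takes two tests holds a pair of reports in $Y=X_t\times X_t$. Affine maps act on $Y$ by acting on both reports. The sets $\{(x,x+e):x\in X_t\}$, for $e\in X_t$, partition $Y$, and we call them **lines**. Let $\Pi$ be the orthogonal projection of $\ell^2(Y)$ that averages over each line. The following expansion estimate is proved in Appendix A.

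**Lemma 4.** *For every $\chi:Y\to\mathbb C$,*
$$\max_{c\in\{1,2\}}\|\chi\circ\gamma_c-\chi\|_2\ \ge\ \tfrac1{16}\|\chi-\Pi\chi\|_2.$$

To see its use, suppose the agents always pass two tests and learn nothing about the color. Then the distribution of their pairs of reports is invariant under every $\gamma_c$, and hence constant on lines. The two offsets must therefore agree along a whole line. The next lemma is a robust form of this argument.

**Lemma 5.** *If $\operatorname{dist}(f,g)\ge\eta>0$, then every occupancy state $\xi$ satisfies*
$$\min\{W_f(\xi),W_g(\xi)\}\le\Big(3-\frac{\eta}{1026}\Big)G(\xi).$$

*Proof.* Let $Y^i=\{(x,x')\in Y:f^i(x)=g^i(x')\}$. We first show that all $B^1\subseteq Y^1$ and $B^2\subseteq Y^2$ satisfy
$$\sum_{c}|B^1\cap\gamma_c^{-1}B^2|\le\Big(3-\frac\eta{513}\Big)\frac{|B^1|+|B^2|}{2}.\tag{3}$$

Put $\partial_c=|B^1\,\triangle\,\gamma_c^{-1}B^2|$, $\partial=\partial_0+\partial_1+\partial_2$ and $B=B^1\cap B^2$. On each line, one of $Y^1,Y^2$ has density at most $1-\eta$, and so does $B$. A line on which $B$ has density $\mu$ contributes $|X_t|\mu(1-\mu)$ to $\|1_B-\Pi1_B\|_2^2$. This squared norm is therefore at least $\eta|B|$.

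By Lemma 4, for some $c\in\{1,2\}$,
$$\frac{\eta|B|}{256}\le|B\,\triangle\,\gamma_c^{-1}B|\le|B^1\setminus B|+\partial_c+|B^2\setminus B|=\partial_0+\partial_c\le\partial.$$
Hence $|B^1|+|B^2|=2|B|+\partial_0\le513\,\partial/\eta$. The left side of (3) equals $\big(3(|B^1|+|B^2|)-\partial\big)/2$, so (3) follows.

Now fix optimal strategies for both tests at $\xi$, and apply both to the same sample of $\xi$. Let $E$ be the event that both tests are passed. For $\mathbf x,\mathbf y\in Y$, define
$$\mu_c(\mathbf x)=\Pr(E,\ \text{the color is }c,\ \text{agent 1's pair of reports is }\mathbf x),$$
$$\varphi(\mathbf x)=\max_c\mu_c(\mathbf x),\qquad \psi(\mathbf y)=\max_c\mu_c(\gamma_c^{-1}\mathbf y).$$
On $E$, agent $i$'s pair lies in $Y^i$, and agent 2's pair is the image of agent 1's under $\gamma_c$. So $\varphi$ is supported on $Y^1$ and $\psi$ on $Y^2$.

Holding the pair $\mathbf x=(x,x')$, agent 1 can choose a color $\hat c$ attaining $\varphi(\mathbf x)$ and guess that its dial is $\hat c+f^1(x)$. It is right with probability at least $\|\varphi\|_1$. Likewise, agent 2 can be right with probability at least $\|\psi\|_1$. Thus $\|\varphi\|_1+\|\psi\|_1\le2G(\xi)$.

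Apply (3) to the level sets $\{\varphi>\lambda\}$ and $\{\psi>\lambda\}$, and integrate over $\lambda>0$. This gives
$$\Pr(E)=\sum_{c,\mathbf x}\mu_c(\mathbf x)\le\sum_{c,\mathbf x}\min\{\varphi(\mathbf x),\psi(\gamma_c\mathbf x)\}\le\Big(3-\frac\eta{513}\Big)G(\xi).$$
Finally, $W_f(\xi)+W_g(\xi)\le1+\Pr(E)$, and $1\le3G(\xi)$ by (2). Dividing by two proves the claim. □

### 4.3 The Number of Points

Let $H_3(\eta)=\eta\log_32-\eta\log_3\eta-(1-\eta)\log_3(1-\eta)$, with $H_3(0)=0$. For $\eta\le2/3$, a Hamming ball of radius $\eta n$ in $\mathbb Z_3^n$ has at most $3^{H_3(\eta)n}$ elements. For fixed $\eta$ in this range, it has at least $3^{(H_3(\eta)-o(1))n}$.

**Theorem 1.** *Let $\epsilon\ge0$ and suppose $\eta_0=10^4\epsilon/h\le2/3$. Every $\epsilon$-certificate for the dial problem satisfies*
$$|\Psi_t|\ \ge\ \frac{3^{(1-H_3(\eta_0))n_t}}{q^{t-1}}.$$

*Proof.* At most $q^{t-1}3^{H_3(\eta_0)n_t}$ offsets lie within distance $\eta_0$ of a given one. Greedy selection therefore gives a set $\mathcal C$ of offsets, at least as large as the stated bound, whose pairwise distances exceed $\eta_0$. Choose $\eta\in(\eta_0,1]$ no larger than any of these distances.

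For $f\in\mathcal C$, put
$$\widehat W_f=\frac{h}{3-\eta/1026}\,W_f\ \in\mathcal W_h.$$
Every $(\xi,v)\in\Psi_t$ has $v\ge hG(\xi)$, by Lemma 3 and (2). By Lemma 5, at most one $f\in\mathcal C$ has $\widehat W_f(\xi)>v$.

Suppose $|\Psi_t|<|\mathcal C|$. Then some $\widehat W_f$ is consistent with $\Psi_t$. The agents can reach $\xi_t^f$ while earning $t/3$, so Lemma 3 gives
$$U_0(\xi_0)\ge\frac t3+\frac{h}{3-\eta/1026}\ge\frac T3+\frac{h\eta}{9234}>\frac T3+\epsilon.$$
This is a contradiction. □

The next theorem shows that the bound is sharp. Its upper bound uses only Lipschitz continuity. On this problem, convexity and relabeling can therefore affect only the constant in the second-order term of the exponent.

**Theorem 2.** *Fix $m\ge2$ and $0\le\epsilon\le5\cdot10^{-5}$. Let $N(T,\epsilon)$ be the least total number of points in an $\epsilon$-certificate for the dial problem, and let $n=2q^{T-2}$. As $T\to\infty$,*
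$$1-H_3(10^4\epsilon)-o(1)\ \le\ \frac{\log_3N(T,\epsilon)}{n}\ \le\ 1-H_3(\epsilon/2)+o(1).$$

*Proof.* The lower bound is Theorem 1 with $t=T-1$.

For the upper bound, let $J$ be the size of a Hamming ball of radius $\epsilon n/2$. Draw $\lceil2n3^n/J\rceil$ words independently and uniformly. The expected number of words outside all their balls is at most $3^n\exp(-2n)<1$, so some draw covers every word. For each drawn word $g$, store $(\xi_{T-1}^g,1/3)$. These points satisfy (1).

If $f$ and $g$ differ in at most $\epsilon n/2$ places, then $\xi^f_{T-1}$ and $\xi^g_{T-1}$ are within total variation $\epsilon$. Hence $U_{T-1}(\xi_{T-1}^f)\le1/3+\epsilon$ for every $f$.

At each step $t\le T-2$, store every $\xi_t^f$ (only $\xi_0$ when $t=0$) with value $(T-t)/3+\epsilon$. These points satisfy (1) too, and the error is at most $\epsilon$. There are at most $T3^{n/4}$ of them, which is negligible beside the bound $3^{(1-H_3(\epsilon/2)+o(1))n}$ for the last step. □

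### 4.4 Consequences for Heuristic Search

**Corollary 1.** *For every fixed $\epsilon\ge0$, FB-HSVI and OHSVI need $2^{\Omega(q^T)}$ trials to reach gap $\epsilon$ on the dial problem, where the implied constant depends on $\epsilon$ and $m$. For $\epsilon=0$ and $T\ge2$ they need at least $3^{2q^{T-2}}/q^{T-2}$ trials.*

*Proof.* Apply Lemma 2 and Theorem 1 with $h=\max\{1,\lceil3\cdot10^4\epsilon\rceil\}$, and note that $H_3(1/3)<0.8$. □

Equation (45) of Dibangoye et al. (2016) would bound the number of trials by $3(2\cdot12^T-1)/11$ when $m=2$. Table 1 shows that this fails from horizon 3. Their conclusion that the algorithm terminates is unaffected.

| $T$ | Equation (45), rounded | Trials needed for gap 0 |
|---|---|---|
| 3 | 942 | more than 1,640 |
| 4 | 11,310 | more than $10^{14}$ |
| 5 | 135,726 | more than $10^{59}$ |

Table 1: The stated bound and Corollary 1 on the dial problem with $m=2$.

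Let $K_T$ be the number of joint policies for the first $T-1$ steps, which is the number of last-step nodes in the search tree. Every Dec-POMDP has a $0$-certificate with at most $TK_T$ points: store each node with its exact value. In the worst case, the exponent of $K_T$ cannot be lowered.

**Corollary 2.** *For every $\sigma>0$ there are a fixed Dec-POMDP and an $\epsilon>0$ such that, for all large $T$, every $\epsilon$-certificate has at least $K_T^{1-\sigma}$ points.*

*Proof.* In the dial problem,
$$\log_3K_T=\sum_{j=0}^{T-2}2q^j\le\frac{n_{T-1}}{1-1/q}.$$
Choose $m$ large and $\epsilon$ small so that $(1-1/q)(1-H_3(10^4\epsilon))>1-\sigma$, and apply Theorem 2. □

## 5. Certificates with Large Error

The errors in Section 4 are small compared with the range of the value. We now show that even a crude bound can require doubly exponentially many points. Section 5.1 modifies the dial problem, and Section 5.2 replaces Lemma 5. Sections 5.3 and 5.4 derive the lower bounds.

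### 5.1 The List Problem

Fix $m\ge2$ and $\delta\in(0,1/2)$. Put $k=\lceil4/\delta^2\rceil$ and $\lambda=\delta/(12k)$. Choose $L$ so large that
$$(1-1/1280)^L\le\lambda\qquad\text{and}\qquad D:=5^L\ge8^{1/\lambda}.$$
Let $\ell=\lceil\delta D/4\rceil$ and $\rho=2\ell/D$. Since $\lambda D\ge1$, we have
$$k\lceil2\lambda D\rceil\le\ell,\qquad \rho\le\delta.\tag{4}$$

**Definition 7.** *The **list problem** is the dial problem with three changes.*

- *Colors and dials lie in $\mathbb Z_D$. The colors index the words of length $L$ in $\gamma_0,\gamma_1^{\pm1},\gamma_2^{\pm1}$. The affine map $\tilde\gamma_c$ given by word $c$ replaces $\gamma_c$, both in the dynamics and in the tests.*
- *An action is a turn together with a list of $\ell$ dial positions.*
- *The reward is 1 if, after the turns, at least one agent's dial lies in that agent's list. Otherwise it is 0.*

The state space is finite. Indeed, let an integer $\bar\kappa$ bound the entries of the initial carries and the absolute row sums of the linear parts. Then the carries stay in $[-\bar\kappa,\bar\kappa]^2$.

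As before, each agent's observations are independent of $c$, so the expected reward per step is at most $\rho$. The agents attain $\rho$, whatever their turns, by listing the positions that correspond to two fixed disjoint sets of $\ell$ colors. Hence
$$V_0^*(\xi_0)=\rho T\le\delta T,$$
and each $\xi_t^f$ can be reached while earning $\rho t$.

Again let $1\le t\le T-1$ and $h=T-t$. From any occupancy state, agent 1 can keep listing its $\ell$ likeliest positions without turning. Therefore
$$V_t^*(\xi)\ge h\ell/D\ge\delta h/4\quad\text{for every }\xi.\tag{5}$$

### 5.2 Few Tests Can Help at Any One Point

We use offsets with $f^2=0$. Put $n'=q^{t-1}$. Call two such offsets **separated** if, for every $e\in X_{t-1}$, the equality $f^1(x)=g^1(x+e)$ holds for at most $\lambda n'$ elements $x\in X_{t-1}$.

A union bound over shifts and agreement sets shows that the fraction of offsets not separated from a given one is at most $n'2^{n'}D^{-\lambda n'}\le2^{-n'}$. Greedy selection gives a pairwise separated set $\mathcal C$ with
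$$|\mathcal C|\ge2^{q^{t-1}}.$$

For distinct $f,g\in\mathcal C$, form a bipartite multigraph. Its left side is $Y^1=\{(x,x'):f^1(x)=g^1(x')\}$ and its right side is a copy of $Y$. For each $\mathbf x\in Y^1$ and each $c$, an edge of color $c$ joins $\mathbf x$ to $\tilde\gamma_c\mathbf x$.

**Lemma 6.** *Each edge of this graph can be assigned to one of its ends so that no vertex receives more than $\lceil2\lambda D\rceil$ edges.*

*Proof.* Let $\mathcal K\chi$ be the average of $\chi\circ\gamma$ over the five maps $\gamma_0,\gamma_1^{\pm1},\gamma_2^{\pm1}$. The operator $\mathcal K$ is self-adjoint, commutes with $\Pi$, and has spectrum in $[-3/5,1]$. If $\Pi\chi=0$, Lemma 4 gives
$$\langle\chi,(I-\mathcal K)\chi\rangle=\frac15\sum_{c=1,2}\|\chi\circ\gamma_c-\chi\|_2^2\ge\frac{\|\chi\|_2^2}{1280}.$$
So $\mathcal K^L$ has norm at most $\lambda$ on the kernel of $\Pi$.

Let $B^1\subseteq Y^1$ and $B^2\subseteq Y$. Separation gives $\Pi1_{B^1}\le\lambda$ pointwise. Splitting $1_{B^1}$ into $\Pi1_{B^1}$ and the remainder, we bound the number of edges between the two sets:
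$$D\langle1_{B^1},\mathcal K^L1_{B^2}\rangle\le D\lambda\Big(|B^2|+\sqrt{|B^1||B^2|}\Big)\le2\lambda D\,(|B^1|+|B^2|).$$
Thus any set of edges has at most $2\lambda D$ times as many edges as ends. Hall's theorem, applied with $\lceil2\lambda D\rceil$ copies of each vertex, gives the assignment. □

For $f\in\mathcal C$, define $V^f\in\mathcal W_h$ by letting each agent choose either an $h$-step policy or a report in $X_t$. Two policies earn their expected return in the list problem. Two reports earn $h$ if they pass the test for $f$. Everything else earns 0. Then
$$V^f\ge V_t^*\qquad\text{and}\qquad V^f\ge hW_f.$$
Call $f$ **exceptional** at $\xi$ if $V^f(\xi)>V_t^*(\xi)+h/k$.

**Lemma 7.** *At any occupancy state, fewer than $k$ members of $\mathcal C$ are exceptional.*

*Proof.* Take distinct $f_1,\dots,f_k\in\mathcal C$. Let $\alpha_j$ be an optimal pair of strategies for $V^{f_j}$ at $\xi$. Let $E_j$ be the event that under $\alpha_j$ both agents report and pass. For each pair of indices, fix an order of the two indices and an assignment from Lemma 6.

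We turn $\alpha_j$ into a joint policy for the list problem. At a label where $\alpha_j^i$ chooses a policy, agent $i$ keeps that policy. At a label where it reports some $x$, the agent never turns and always plays one list, built as follows.

Consider each $j'\ne j$ for which $\alpha^i_{j'}$ also reports at this label. If the two reports form a vertex on agent $i$'s side of the graph for $\{j,j'\}$, include $c+f_j^i(x)$ for the color $c$ of every edge assigned to that vertex. By (4), at most $\ell$ positions are included in all. Pad the list to size $\ell$.

On $E_j\cap E_{j'}$, the agents' pairs of reports are joined by an edge of the true color. This edge is assigned to one of its ends, and that agent's list contains its dial. The team then earns $h$.

The new policy can therefore earn less than $\alpha_j$ only on $E_j\setminus\bigcup_{j'\ne j}E_{j'}$, and there it loses at most $h$. These $k$ events are disjoint, so
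$$\sum_{j=1}^k\big(V^{f_j}(\xi)-V_t^*(\xi)\big)\le h.$$
Hence $f_1,\dots,f_k$ are not all exceptional. □

### 5.3 The Error of a Certificate of Given Size

**Theorem 3.** *In the list problem, a certificate with $|\Psi_t|\le2^{q^{t-1}}/k$ has error at least $(1-2\delta)(T-t)$. Consequently, a certificate with $N\ge1$ points in total has error at least*
$$(1-2\delta)\big(T-\log_q\log_2(kN)-2\big).$$

*Proof.* By Lemma 7, some $f\in\mathcal C$ is exceptional at no point of $\Psi_t$. For each $(\xi,v)\in\Psi_t$, inequality (5) and Lemma 3 give
$$hW_f(\xi)\le V_t^*(\xi)+h/k\le(1+\delta)V_t^*(\xi)\le(1+\delta)v.$$
So $hW_f/(1+\delta)$ is consistent with $\Psi_t$. By Lemma 3,
$$U_0(\xi_0)\ge\rho t+\frac h{1+\delta}\ge\rho T+(1-2\delta)h.$$

For the second claim, take $t=\lceil\log_q\log_2(kN)\rceil+1$. If this exceeds $T-1$, the claimed bound is negative, while the error is nonnegative by Lemma 3. □

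Plain enumeration nearly matches this bound. Store every reachable occupancy state at each step $j<t$ with value $\rho(t-j)+T-t$, and store nothing afterwards. This uses $2^{O(q^t)}$ points and has error at most $T-t$.

### 5.4 Value Queries

A certificate uses only upper bounds on the stored values. Lemma 7 also limits methods that obtain two-sided estimates and process them in any way.

**Theorem 4.** *Suppose a randomized algorithm knows the list problem and may query an unknown $W\in\mathcal W_h$ at arbitrary occupancy states. Each answer has an adversarial additive error of at most $\delta^2h/4$. Suppose that, for every such $W$ and oracle, the algorithm estimates $(\mathcal B^tW)(\xi_0)$ with error less than $(1-\delta)h/2$ with probability at least $2/3$. Then it makes at least $2^{q^{t-1}}/(3k)$ queries in the worst case.*

*Proof.* For $W=V_t^*$ the target is $\rho T$. For $W=V^f$ it is at least $\rho t+h\ge\rho T+(1-\delta)h$. No output is correct for both.

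For $W=V_t^*$, answer exactly. For $W=V^f$, answer $V_t^*(\xi)$ unless $f$ is exceptional at $\xi$, and answer exactly in that case. This is allowed because $h/k\le\delta^2h/4$.

Let the algorithm make at most $Q$ queries, and draw $f$ uniformly from $\mathcal C$. With the same random bits, the two runs differ with probability at most $Qk/|\mathcal C|$, by Lemma 7. The algorithm therefore errs on $V^f$ with probability at least $2/3-Qk/|\mathcal C|$. This must be at most $1/3$. □

## 6. Discussion

We give two extensions of Theorem 1 and then describe what the results leave open.

### 6.1 Stronger Initial Bounds

Solvers often start from bounds based on shared information (Oliehoek, Spaan, & Vlassis, 2008). Let $\bar V_j(\xi)$ be the optimal value from $\xi$ at step $j$ when each label and observation reaches the other agent with delay $\Delta$. Delay $0$ gives the POMDP relaxation.

**Proposition 1.** *If $h\ge4\Delta$, Theorem 1 remains true when any number of points $(\xi,v)$ with $v\ge\bar V_j(\xi)$ may be added at each step $j$, without being counted and without satisfying (1).*

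*Proof.* Earlier information cannot hurt a team, so $V_j^*\le\bar V_j$ and $\mathcal B\bar V_{j+1}\le\bar V_j$. The proof of Lemma 3 therefore goes through for any consistent $W$ with $W\le\bar V_t$. It remains to check that $\widehat W_f\le\bar V_t$.

After waiting $\Delta$ steps without turning, both agents know both reports $x,y$ of an optimal strategy for the test. Since $\gamma_0(x)\ne\gamma_1(x)$, at most two colors satisfy $y=\gamma_c(x)$. The agents can thus identify both dials with probability at least $W_f/2$. Hence
$$\bar V_t\ge(h-\Delta)W_f/2\ge3hW_f/8\ge\widehat W_f.\qquad\square$$

### 6.2 Discounted Problems

For a discount factor $\beta\in(0,1)$, put $\bar h=1/(1-\beta)$. A certificate is now a single set $\Psi$, with envelope $U$ over $\mathcal W_{\bar h}$, that satisfies (1) for the discounted Bellman operator.

**Proposition 2.** *For fixed $m$ and $\beta$, an $\epsilon$-certificate for the discounted dial problem has $\exp\big(\Omega(\epsilon^{-\ln q/\ln(1/\beta)})\big)$ points as $\epsilon\to0$.*

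*Proof.* The discounted operator maps $\mathcal W_{\bar h}$ into itself and preserves consistency. Iterating it from $0$ shows that $v\ge\bar hG(\xi)$ for every point.

Take the largest $t$ with $\beta^t\bar h\ge3\cdot10^4\epsilon$. As in Theorem 1, there are at least $3^{n_t/5}/q^{t-1}$ offsets at pairwise distance at least $1/3$. If $\Psi$ is smaller than this, the same argument gives an error of at least $\beta^t\bar h/(3\cdot9234)>\epsilon$. Finally, $q^t=\Theta(\epsilon^{-\ln q/\ln(1/\beta)})$. □

### 6.3 Limitations

Both examples are solved by a short argument about their dynamics, so the results do not show computational hardness. They show that interpolation valid for all team values cannot reproduce that argument. A rule that uses the actual rewards, dynamics or number of actions may do far better. In the same way, the unknown continuation in Theorem 4 may have many more options than the list problem.

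The oracle error in Theorem 4 matters for our construction. The team value of a mixture with disjoint label sets is the average of the component values. One exact query at the mixture of all $\xi_t^f$, $f\in\mathcal C$, would therefore distinguish $V_t^*$ from every $V^f$.

The constants are not optimized, and the list problem is very large, although fixed. Both examples also rely on a noise-free relation between the two observation streams. They do not conflict with the good performance of FB-HSVI on standard benchmarks.

## 7. Conclusion

For one agent and a fixed state space, interpolation reduces exponentially many reachable beliefs to polynomially many points at any fixed accuracy. For two agents, interpolation that is valid for all team values can require nearly as many points as exhaustive search, even with convex hulls, all relabelings and points of unlimited dimension. A better worst-case guarantee for point-based upper bounds must therefore restrict the class of problems, or use information beyond the stored upper bounds and the range of the rewards.

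## Appendix A. Proof of Lemma 4

We follow the Fourier argument of Burger (1991) and Shalom (1999), adapted to our two maps and to their action on pairs.

Each $\gamma_c$ permutes the lines, so composition with it commutes with $\Pi$. We may therefore assume $\Pi\chi=0$ and $\|\chi\|_2=1$. Let $\zeta=\max_{c=1,2}\|\chi\circ\gamma_c-\chi\|_2$. We must show that $\zeta\ge1/16$.

**Translations.** Let $\tau_e$ be translation by $e$. Direct computation gives
$$\gamma_1\gamma_2^{-1}\gamma_1(x)=(x_2+1,\,2-x_1),\qquad\gamma_2^{-1}\gamma_1\gamma_2^{-1}(x)=(x_2,\,1-x_1).$$
So $\tau_{(1,1)}$ is a word of length 6 in $\gamma_1^{\pm1},\gamma_2^{\pm1}$. The translations
$$\tau_{(1,0)}=\gamma_2^{-1}\tau_{(1,1)}\gamma_2,\qquad\tau_{(0,1)}=\gamma_1^{-1}\tau_{(1,1)}\gamma_1$$
are words of length 8. By the triangle inequality, each moves $\chi$ by at most $8\zeta$.

**Frequencies.** Decompose $\chi=\sum_\omega\chi_\omega$ orthogonally, where $\chi_\omega\circ\tau_e=\exp(2\pi\mathrm i\,\omega\cdot e)\chi_\omega$. The frequencies $\omega\in(m^{-t}\mathbb Z/\mathbb Z)^2$ are represented in $(-1/2,1/2]^2$. Then $\nu(\omega)=\|\chi_\omega\|_2^2$ is a probability distribution with $\nu(0)=0$.

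If $|\omega_j|\ge1/4$, then $|\exp(2\pi\mathrm i\,\omega_j)-1|^2\ge2$. Hence $2\nu\{|\omega_j|\ge1/4\}\le64\zeta^2$ for $j=1,2$. The set $\Omega$ of nonzero frequencies in $(-1/4,1/4)^2$ therefore satisfies
$$\nu(\Omega)\ge1-64\zeta^2.\tag{6}$$

Let $\gamma$ be one of $\gamma_1^{\pm1},\gamma_2^{\pm1}$, with linear part $\Gamma$. Then $\chi_\omega\circ\gamma$ has frequency $\Gamma^\top\omega$. For a set $\Omega'$ of frequencies, project $\chi\circ\gamma$ and $\chi$ onto the frequencies in $\Gamma^\top\Omega'$. The projections have norms $\sqrt{\nu(\Omega')}$ and $\sqrt{\nu(\Gamma^\top\Omega')}$, which differ by at most $\zeta$. Thus
$$\nu(\Gamma^\top\Omega')\ge\nu(\Omega')-2\zeta.\tag{7}$$

**Four disjoint sets.** Define the slope of $\omega$ as $\omega_2/\omega_1$, taken to be $-\infty$ when $\omega_1=0$. Split $\Omega$ into $\Omega_+$, with slopes in $[0,\infty)$, and $\Omega_-$, with slopes in $[-\infty,0)$. Consider these images:

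| Set | Image of $\omega$ | Slopes |
|---|---|---|
| $\Gamma_1^\top\Omega_+$ | $(\omega_1,\ \omega_1+\omega_2)$ | $[1,\infty)$ |
| $\Gamma_2^\top\Omega_+$ | $(\omega_1+\omega_2,\ \omega_2)$ | $[0,1)$ |
| $\Gamma_2^{-\top}\Omega_-$ | $(\omega_1-\omega_2,\ \omega_2)$ | $[-1,0)$ |
| $\Gamma_1^{-\top}\Omega_-$ | $(\omega_1,\ \omega_2-\omega_1)$ | $[-\infty,-1)$ |

All four lie in $(-1/2,1/2)^2$, so no reduction modulo 1 occurs, and they are disjoint. By (7) and (6),
$$1\ge2\nu(\Omega)-8\zeta\ge2-128\zeta^2-8\zeta.$$
Hence $128\zeta^2+8\zeta\ge1$, which forces $\zeta\ge1/16$. □

## References

Bernstein, D. S., Givan, R., Immerman, N., & Zilberstein, S. (2002). The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research*, *27*(4).

Burger, M. (1991). Kazhdan constants for SL(3,Z). *Journal für die reine und angewandte Mathematik*, *413*.

Dibangoye, J. S., Amato, C., Buffet, O., & Charpillet, F. (2016). Optimally solving Dec-POMDPs as continuous-state MDPs. *Journal of Artificial Intelligence Research*, *55*, 443–497.

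Fehr, M., Buffet, O., Thomas, V., & Dibangoye, J. (2018). ρ-POMDPs have Lipschitz-continuous ε-optimal value functions. In *Advances in Neural Information Processing Systems*.

Furstenberg, H. (1967). Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation. *Mathematical Systems Theory*, *1*.

Gabber, O., & Galil, Z. (1981). Explicit constructions of linear-sized superconcentrators. *Journal of Computer and System Sciences*, *22*(3).

Gensbittel, F., Pęski, M., & Renault, J. (2022). Value-based distance between information structures. *Theoretical Economics*, *17*. arXiv:2109.06656.

Hauskrecht, M. (2000). Value-function approximations for partially observable Markov decision processes. *Journal of Artificial Intelligence Research*, *13*, 33–94.

Hsu, D., Lee, W. S., & Rong, N. (2007). What makes some POMDP problems easy to approximate? In *Advances in Neural Information Processing Systems*.

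Koops, W., Jansen, N., Junges, S., & Simão, T. D. (2023). Recursive small-step multi-agent A* for Dec-POMDPs. In *Proceedings of IJCAI*, pp. 5402–5410.

Koops, W., Junges, S., & Jansen, N. (2024). Approximate Dec-POMDP solving using multi-agent A*. In *Proceedings of IJCAI*. arXiv:2405.05662.

Lehrer, E., Rosenberg, D., & Shmaya, E. (2010). Signaling and mediation in games with common interests. *Games and Economic Behavior*, *68*(2).

Lovejoy, W. S. (1991). Computationally feasible bounds for partially observed Markov decision processes. *Operations Research*, *39*(1).

Margulis, G. A. (1973). Explicit constructions of concentrators. *Problemy Peredachi Informatsii*, *9*(4).

Nemirovsky, A. S., & Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Oliehoek, F. A. (2013). Sufficient plan-time statistics for decentralized POMDPs. In *Proceedings of IJCAI*.

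Oliehoek, F. A., Spaan, M. T. J., Amato, C., & Whiteson, S. (2013). Incremental clustering and expansion for faster optimal planning in Dec-POMDPs. *Journal of Artificial Intelligence Research*, *46*, 449–509.

Oliehoek, F. A., Spaan, M. T. J., & Vlassis, N. (2008). Optimal and approximate Q-value functions for decentralized POMDPs. *Journal of Artificial Intelligence Research*, *32*, 289–353.

Peralez, J., Delage, A., Castellini, J., Cunha, R. F., & Dibangoye, J. S. (2024). Optimally solving simultaneous-move Dec-POMDPs: The sequential central planning approach. arXiv:2408.13139.

Rabinovich, Z., Goldman, C. V., & Rosenschein, J. S. (2003). The complexity of multiagent systems: The price of silence. In *Proceedings of AAMAS*.

Shalom, Y. (1999). Bounded generation and Kazhdan's property (T). *Publications Mathématiques de l'IHÉS*, *90*.

Smith, T., & Simmons, R. (2004). Heuristic search value iteration for POMDPs. In *Proceedings of UAI*, pp. 520–527.
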